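# Sharp lower bounds for the distribution of the absolute difference over (c, γ)-neighborhoods of unimodal models, and the explosion bias of Q

Claude

*Autonomous unpublished manuscript*

**Abstract**

A member of the $(c,\gamma)$-neighborhood of a model distribution is obtained by deleting part of the model, rescaling the rest and adding contamination. We study the infimum of $P(|X-Y|\le t)$ over this neighborhood, where $X$ and $Y$ are independent and identically distributed. For a positive, continuous and strictly unimodal model density, no single deletion is optimal for all $t$, but for each $t$ it is optimal to delete finitely many intervals, whose number is bounded explicitly. If the density is also strictly log-concave, the retained set can be chosen to be a comb, apart from at most one extra gap. In a comb, consecutive endpoints are at most $t$ apart and alternate endpoints are at least $t$ apart. For the normal model the extra gap is not needed, and the comb is generated by an explicit recursion. Consequently, for $\gamma<1/2$ and $c>1-\gamma$, the explosion bias of the scale estimate Q at the normal model is determined exactly by at most seven systems of three equations in three unknowns. Its growth as $c\to\infty$ is also found.

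*AMS Subject classifications:* Primary 62F35; Secondary 62G35, 60E15

*Keywords:* Special capacity, Total variation neighborhood, Absolute difference, Explosion bias, Scale estimate, Log-concave density, Second variation

## 1. Introduction

The bias-robustness of a scale estimate is described by two quantities. The implosion bias is its infimum over a neighborhood of the model, and the explosion bias is its supremum. The estimate Q of Rousseeuw and Croux (1993) is a multiple of the first quartile of $|X-Y|$. Its two biases therefore call for sharp upper and lower bounds on $P(|X-Y|\le t)$. Rousseeuw and Croux obtained both biases for $\varepsilon$-contamination, in which no part of the model can be deleted.

Ando and Kimura (2002) introduced the $(c,\gamma)$-neighborhoods, which permit deletion and include the total variation neighborhoods and those of Rieder (1977). For an even unimodal model they proved that $|X-Y|$ is stochastically smallest when the tails are deleted and the contamination is placed at the center. This gave the implosion bias of Q. Kimura (2007) obtained the opposite extreme, and an explosion bias, within a class of symmetric unimodal distributions and their contaminations. To our knowledge the opposite extreme over the whole neighborhood has not been found, even for a total variation neighborhood of the normal distribution.

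The difficulty is that one must minimize an indefinite quadratic functional of the retained density. Deleting a central interval is the natural guess, but it can be very far from optimal. At the normal model with $\gamma<1-1/\sqrt2$, it makes Q tend to zero as $c\to\infty$, while the explosion bias tends to infinity.

This paper has four aims:

1. to reduce the problem, for every unimodal model density, to the choice of a bounded number of intervals;
2. to determine the arrangement of these intervals, up to one exceptional interval, for positive strictly log-concave densities;
3. to remove the exception for the normal model;
4. to derive the explosion bias of Q.

The discrete counterpart of the problem is the sparsest $k$-subgraph problem (see Watrigant, Bougeret and Giroudeau, 2012) on unit interval graphs. For equally spaced points, periodic block patterns like our combs occur in Antoniuk, Dudek and Ruciński (2023). The first order condition we start from is standard for interaction energies with a density constraint; see Burchard, Choksi and Topaloglu (2018). We follow sign changes from one interval of length $t$ to the next, an idea familiar from delay equations (Mallet-Paret and Sell, 1996). That idea controls the solution away from the center of the model. The main work is at the center, where we use the second variation.

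Section 2 formulates the problem. Sections 3, 4 and 5 treat unimodal, log-concave and normal models, respectively. Section 6 gives the explosion bias of Q. The longer proofs are deferred to Section 7. Our theorems give a minimizer of the stated form, and hence the exact minimum. They do not assert uniqueness.

## 2. The neighborhoods and the lower envelope

Let $F_0$ be a distribution on $\mathbb R$ with density $f$. For $0\le\gamma<1$ and $c\ge1-\gamma$, the $(c,\gamma)$-neighborhood is the set of distributions

$$\mathcal P_{F_0}(c,\gamma)=\{F:\ F(B)\le cF_0(B)+\gamma\ \text{ for all Borel sets }B\}.$$

The case $c=1$ is the total variation neighborhood. The case $c=1-\gamma$ is $\varepsilon$-contamination, and we assume throughout that $c>1-\gamma$. Put

$$m=\frac{1-\gamma}{c}\in(0,1),\qquad \mathcal G=\Big\{g:\ 0\le g\le f,\ \int g=m\Big\}.$$

By Theorem 2.1 of Ando and Kimura (2002), $F\in\mathcal P_{F_0}(c,\gamma)$ if and only if $F=cG+\gamma K$, where $G$ has a density $g\in\mathcal G$ and $K$ is a probability measure. For $t>0$ define

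$$H_F(t)=P_{F\times F}(|X-Y|\le t),\qquad L(t)=\inf_{F\in\mathcal P_{F_0}(c,\gamma)}H_F(t),$$

$$E_t(g)=\iint_{|x-y|\le t}g(x)g(y)\,dx\,dy .$$

**Lemma 2.1** *The functional $E_t$ attains its minimum on $\mathcal G$, and $L(t)=c^2\min_{\mathcal G}E_t>0$. If $g$ is a minimizer and $h(x)=\int_{x-t}^{x+t}g$, then for some $\lambda>0$*

$$g=f\ \text{ a.e. on }\{h<\lambda\},\qquad g=0\ \text{ a.e. on }\{h>\lambda\}.\tag{2.1}$$

**Proof.** The ratios $g/f$ form a weakly compact subset of $L^2(F_0)$. The kernel is Hilbert–Schmidt on this space, so $E_t$ is weakly continuous on that subset and has a minimum. The minimum is positive because $g$ gives positive mass to some interval of length $t$.

Clearly $H_F(t)\ge c^2E_t(g)$ for $F=cG+\gamma K$. If $K$ is uniform on $[-n,n]$, the difference is at most $t/n$. This proves the formula for $L$.

Differentiation along segments shows that a minimizer also minimizes $\tilde g\mapsto\int h\tilde g$ on $\mathcal G$, which gives (2.1). Finally $0<E_t(g)=\int hg\le\lambda m$. □

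We use two conditions on the model. The second implies the first.

**(U)** $f$ is positive and continuous on $\mathbb R$, strictly increasing up to its mode and strictly decreasing after it.

**(LC)** $f$ is positive on $\mathbb R$ and $\log f$ is strictly concave.

Symmetry is not assumed. In contrast with the upper envelope of $H_F$, the lower envelope has to be found separately for each $t$.

**Proposition 2.1** *Under (U), no $g\in\mathcal G$ minimizes $E_t$ for all $t>0$.*

## 3. The extremal sets for unimodal models

Consider sets of the form

$$A=(-\infty,z_1]\cup[z_2,z_3]\cup\dots\cup[z_{2k},\infty),\qquad z_1<\dots<z_{2k},\quad k\ge1.\tag{3.1}$$

We call the components of $A$ its *teeth*, and the $k$ components of its complement its *gaps*. The set is *extremal* for $t$ if $f1_A$ belongs to $\mathcal G$ and minimizes $E_t$.

**Theorem 3.1** *Assume (U). For every $t>0$ there is an extremal set (3.1) with the following properties.*

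(i) *Every gap and every bounded tooth has length at most $t$.*

(ii) *The teeth can be divided into at most six sequences, in each of which successive teeth $[a,b]$ and $[a',b']$ satisfy $a+t\le a'\le b+t\le b'$.*

(iii) $k<12(1-\gamma)^2/L(t)$.

We first set up notation that is used in all the structural proofs. Rescale so that $t=1$, and write $E=E_1$. Under (U) the function $f(x+1)-f(x-1)$ has exactly one zero, which we take as the origin. By strict unimodality,

$$\begin{aligned}&f(x+1)<f(x-1)\quad(x>0),&&f(x+1)<f(x)\quad(x\ge0),\\&f(x-1)<f(x+1)\quad(x<0),&&f(x-1)<f(x)\quad(x\le0).\end{aligned}\tag{3.2}$$

For a minimizer $g$ put $u=h-\lambda$. This function is Lipschitz, tends to $-\lambda$ at $\pm\infty$, and satisfies

$$u'(x)=g(x+1)-g(x-1)\quad\text{a.e.}\tag{3.3}$$

The letters $a$ and $b$ denote left and right endpoints of teeth. A tooth $I$ has endpoints $a_I$ and $b_I$, one of which may be infinite.

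**Lemma 3.1** *Under (U) there is an extremal set (3.1) such that $u\le0$ on $A$, $u\ge0$ off $A$, and its finite endpoints satisfy the following.*

(i) *If $a>0$, then $a-1\in A$. If $b<0$, then $b+1\in A$.*

(ii) *If $b\ge0$, then $A$ contains no interval $(b-1,b-1+\epsilon)$. If $a\le0$, then $A$ contains no interval $(a+1-\epsilon,a+1)$.*

Fix this set $A$, and note that $u(z_i)=0$ for all $i$. Put $\sigma_i=1$ at right endpoints and $\sigma_i=-1$ at left endpoints, so that $\sigma_i=(-1)^{i+1}$.

**Convention on ties.** Two endpoints may be at distance exactly 1, although Lemma 3.1(ii) rules out $b=a+1$. From now on, every comparison of $z_j$ with $z_i\pm1$, and every statement such as $z_i\pm1\in A$, is read for the set with endpoints $(1+\epsilon^2)z_i+\sigma_i\epsilon$, where $\epsilon>0$ is small. Thus a tie counts as a distance greater than 1 for endpoints of the same kind, and as a distance less than 1 for endpoints of opposite kinds.

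A strict inequality read in this way implies the weak inequality for the true endpoints. Signs of endpoints and arguments of functions always refer to the true endpoints. The convention is invariant under reflection, and Lemma 3.1 gives

$$\begin{aligned}&a>0\Rightarrow a-1\in A,&\qquad&b\ge0\Rightarrow b-1\notin A,\\&b<0\Rightarrow b+1\in A,&&a\le0\Rightarrow a+1\notin A.\end{aligned}\tag{3.4}$$

Call two endpoints *near* if their distance is less than 1. Let $\kappa_{ij}=1$ if $z_i$ and $z_j$ are near, including $i=j$, and let $\kappa_{ij}=0$ otherwise. Put $\rho(x)=f(x+1)/f(x)$ and

$$d(b)=\rho(b)\,1_{\{b+1\in A\}}-\frac{1_{\{b-1\in A\}}}{\rho(b-1)},\qquad d(a)=\frac{1_{\{a-1\in A\}}}{\rho(a-1)}-\rho(a)\,1_{\{a+1\in A\}}.\tag{3.5}$$

The next lemma is the second order condition. The weight $x_i$ is the rate at which $A$ gains mass when $z_i$ is moved.

**Lemma 3.2** *If $\sum_i x_i=0$, then*

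$$R(x):=\sum_{i,j}\kappa_{ij}x_ix_j+\sum_i d(z_i)x_i^2\ \ge\ 0.$$

When we apply this lemma, endpoints that are not mentioned receive weight zero. Since the weights sum to zero, the first sum in $R$ is $-2\sum x_ix_j$, taken over the unordered pairs that are not near.

For teeth $I$ and $J$, write $I\to J$ if

$$a_I+1<a_J<b_I+1<b_J .$$

We call this a *link*, with *predecessor* $I$ and *successor* $J$. A tooth has at most one predecessor and one successor, and links preserve the left-to-right order. By (3.4), every tooth with $a>0$ has a predecessor, and every tooth with $b<0$ has a successor.

No teeth $I,J$, equal or distinct, satisfy

$$a_J<a_I+1<b_J<b_I+1.\tag{3.6}$$

Indeed, (3.4) would give $a_I>0$ and $b_J<0$.

Now suppose that $I_1<I_2<I_3<I_4$, $I_1\to I_3$ and $I_2\to I_4$. Then $b_{I_3}<a_{I_2}+1$, since otherwise $I_2$ and $I_3$ would satisfy (3.6). Consequently, for

$$(y_1,\dots,y_6)=(b_{I_1},a_{I_2},b_{I_2},a_{I_3},b_{I_3},a_{I_4}),$$

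$$y_i\text{ and }y_j\text{ are near if and only if }|i-j|\le3.\tag{3.7}$$

**Proof of Theorem 3.1.** The exclusion of (3.6) with $I=J$ bounds the length of a bounded tooth. Each gap $(b,a)$ has $b<0$ or $a>0$, so it lies between two linked teeth. This proves (i).

The links divide the teeth into maximal chains. The first tooth of a chain has $a\le0$ and its last has $b\ge0$. Hence every chain, except possibly one with a tooth containing 0, has a link $I\to J$ with $b_I<0<a_J$.

Suppose there are six such links $I_i\to J_i$, numbered from left to right. By (3.7),

$$0<a_{I_2}+1<b_{J_2}<b_{J_3}<a_{I_4}+1<a_{I_5}+1<b_{J_5}<1.$$

Give these six endpoints, in the displayed order, the weights $1,1,1,-1,-1,-1$. The pairs that are not near consist of a left endpoint and a right endpoint later in the display. Their products sum to $1+1-1+1+1=3$. By (3.2) all six values of $d$ are less than 1. Thus $R<-6+6=0$, contrary to Lemma 3.2. This proves (ii).

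The finite left endpoints in one chain are at least 1 apart. The intervals $[a-1,a+1]$ around them therefore cover almost every point at most twice. Each has $g$-mass $\lambda$, so $k\lambda\le12m$. Moreover $E(g)<\lambda m$, because $h\le\lambda$ on $A$ with strict inequality far out in the tails. Hence $k<12m^2/E(g)$, which is (iii). □

## 4. The comb structure for log-concave models

A set (3.1) is a *$t$-comb* if, whenever the indices are in range,

$$z_{i+1}-z_i\le t\qquad\text{and}\qquad z_{i+2}-z_i\ge t.\tag{4.1}$$

A *split $t$-comb* is a set (3.1) obtained from a $t$-comb by cutting one further gap inside a bounded tooth.

**Theorem 4.1** *Assume (LC). For every $t>0$ there is an extremal set that is a $t$-comb or a split $t$-comb. In the second case the extra gap contains the point $\mu$ defined by $f(\mu-t)=f(\mu+t)$. The number of gaps, not counting the extra one, is less than $2(1-\gamma)^2/L(t)$.*

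Under (LC) the function $\rho$ is strictly decreasing. Call a tooth $C$ *enclosed* if $I<C<J$ for some link $I\to J$. The following lemma is the key step.

**Lemma 4.1** *Assume (LC).*

(i) *An enclosed tooth $C$ satisfies $a_C-1\in A$ and $b_C+1\in A$.*

(ii) *No enclosed tooth has both a predecessor and a successor.*

(iii) *No link $I\to J$ between bounded teeth has both $b_I-1\in A$ and $a_J+1\in A$.*

**Proof of Theorem 4.1.** Consider two consecutive teeth. Either the left one has a successor or the right one has a predecessor. That link joins the two teeth or encloses one of them. Hence

$$\text{two consecutive teeth, neither of which is enclosed, are linked.}\tag{4.2}$$

If no tooth is enclosed, then $A$ is a comb by (4.2) and Theorem 3.1(i).

Let $C$ be enclosed and have no successor. By Lemma 4.1(i), $b_C+1$ lies in a tooth. That tooth must contain all of $C+1$, since it is not a successor of $C$. By (3.4), $a_C>0$, so $C$ has a predecessor. Call such a tooth of *right type*.

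Symmetrically, an enclosed tooth without a predecessor has $C-1\subset A$, $b_C<0$ and a successor. Call it of *left type*. By Lemma 4.1(ii), every enclosed tooth is of one of these types. By Lemma 4.1(iii), two enclosed teeth are never linked.

Suppose that $I_3$ is of right type, enclosed by $I_2\to I_4$; the other case is symmetric. Its predecessor $I_1$ lies to the left of $I_2$. Thus $I_2$ is enclosed and of left type, while $I_1$ and $I_4$ are not enclosed.

Any further tooth between $I_1$ and $I_4$ would be enclosed. It would be linked to a tooth that is not enclosed. By uniqueness of links that tooth is neither $I_1$ nor $I_4$, so it lies beyond one of them. The link would then enclose $I_1$ or $I_4$, which is impossible.

Hence $I_1,\dots,I_4$ are consecutive, and the gap between $I_2$ and $I_3$ contains 0. Since this reasoning applies to every enclosed tooth, $I_2$ and $I_3$ are the only ones.

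If a tooth $I_5$ follows $I_4$, then $I_4\to I_5$ by (4.2), so $a_{I_5}>b_{I_3}+1$. The tooth containing $I_3+1$ is therefore $I_4$. The same argument applies on the left, and we obtain

$$I_1\to I_3,\qquad I_2\to I_4,\qquad I_2-1\subset I_1,\qquad I_3+1\subset I_4.\tag{4.3}$$

By (3.7), $T=[a_{I_2},b_{I_3}]$ has length at most 1. By (4.3), $I_1\to T\to I_4$. Filling the gap that contains 0 thus gives a comb.

The finite left endpoints of the comb are at least 1 apart. The count in the proof of Theorem 3.1(iii) therefore applies to them with 2 in place of 12. □

The bounds on the number of gaps do not need strictness or positivity.

**Corollary 4.1** *For every unimodal density $f$ and every $t>0$, $E_t$ has a minimizer $f1_A$ for which $A^c$ is a union of at most $12(1-\gamma)^2/L(t)$ intervals. If $f$ is log-concave, at most $2(1-\gamma)^2/L(t)+1$ intervals are needed.*

**Remark 4.1** We do not decide whether a split comb is needed for some log-concave model. The next section shows that it is never needed for the normal model.

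## 5. The normal model case

Let $F_0=\Phi$, with density $\varphi$.

**Lemma 5.1** *For the normal model, the set $A$ of Lemma 3.1 has no enclosed tooth.*

For a $t$-comb with endpoints $z=(z_1,\dots,z_{2k})$, only points of the same tooth or of consecutive teeth contribute to $E_t(\varphi1_A)$. Its value is

$$\begin{aligned}e_t(z)={}&2\int_{-\infty}^{z_1}\{\Phi(x)-\Phi(x-t)\}\varphi(x)\,dx+2\int_{z_{2k}}^{\infty}\{\Phi(x+t)-\Phi(x)\}\varphi(x)\,dx\\&+\sum_{j=1}^{k-1}\{\Phi(z_{2j+1})-\Phi(z_{2j})\}^2+2\sum_{j=1}^{k}\int_{z_{2j}-t}^{z_{2j-1}}\{\Phi(x+t)-\Phi(z_{2j})\}\varphi(x)\,dx.\end{aligned}$$

Given $t$, $z_1$ and $\lambda$, put $z_0=z_1-t$. Define further terms, as long as the right side lies in $(0,1)$, by

$$\Phi(z_{i+1})=\Phi(z_i)-\Phi(z_{i-1})+\Phi(z_i+\sigma_it)-\sigma_i\lambda,\qquad\sigma_i=(-1)^{i+1},\quad 1\le i\le2k.\tag{5.1}$$

**Theorem 5.1** *Let $F_0=\Phi$, $0\le\gamma<1$, $c>1-\gamma$ and $t>0$. Then some $t$-comb is extremal, and*

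$$L(t)=c^2\min e_t(z).$$

*The minimum is over $k\ge1$ and the pairs $(z_1,\lambda)$ for which (5.1) produces a $t$-comb satisfying*

$$z_{2k+1}=z_{2k}+t,\qquad\sum_{j=1}^k\{\Phi(z_{2j})-\Phi(z_{2j-1})\}=\frac{c+\gamma-1}{c}.\tag{5.2}$$

*It is attained with $k<2(1-\gamma)^2/L(t)$.*

**Proof.** Lemma 5.1 and the proof of Theorem 4.1 give an extremal comb with the stated bound on $k$. Put $z_0=z_1-t$ and $z_{2k+1}=z_{2k}+t$. By (4.1),

$$h(z_i)=\begin{cases}\Phi(z_i)-\Phi(z_{i-1})+\Phi(z_i+t)-\Phi(z_{i+1}),&i\text{ odd},\\ \Phi(z_{i-1})-\Phi(z_i-t)+\Phi(z_{i+1})-\Phi(z_i),&i\text{ even}.\end{cases}$$

The equations $h(z_i)=\lambda$ are (5.1), and the mass constraint is the second equation in (5.2). Conversely, every comb admitted in the minimum has $\varphi1_A\in\mathcal G$. □

**Remark 5.1** For $k=1$ the equations say that $\Phi(x+t)-\Phi(x-t)$ has the same value at $z_1$ and $z_2$. Hence $z_1=-z_2$, which is the deletion of a central interval.

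## 6. The explosion bias of Q

The asymptotic version of the estimate is $\mathrm Q(F)=q_0H_F^{-1}(1/4)$. Here $H_F^{-1}(p)=\inf\{t:H_F(t)\ge p\}$, and $q_0>0$ is a consistency constant. The explosion bias is

$$B_{\mathrm Q}^+(c,\gamma)=\sup\{\mathrm Q(F):F\in\mathcal P_{F_0}(c,\gamma)\}.$$

**Theorem 6.1** *Assume (U) and $c>1-\gamma$.*

(i) *If $\gamma\ge1/2$, then $B^+_{\mathrm Q}(c,\gamma)=\infty$. If $\gamma<1/2$, then $B^+_{\mathrm Q}(c,\gamma)=q_0t^*$, where $t^*$ is the unique root of $L(t)=1/4$.*

(ii) *Let $F_0=\Phi$ and $\gamma<1/2$. Then $t^*$ is the largest $t$ for which there are an integer $1\le k<8(1-\gamma)^2$ and numbers $z_1,\lambda$ such that (5.1) produces a $t$-comb satisfying (5.2) and $c^2e_t(z)=1/4$.*

Thus at the normal model only $k=1,\dots,7$ have to be considered, whatever the value of $c$. For each $k$ there are three equations in the unknowns $t,z_1,\lambda$.

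**Proof.** For $s<t$ and $g\in\mathcal G$,

$$0\le E_t(g)-E_s(g)\le H_{F_0}(t)-H_{F_0}(s).$$

This also holds with $s=0$ or $t=\infty$. Hence $L$ is continuous, with limits 0 and $(1-\gamma)^2$. An extremal set for $t$ contains both tails, so its density $g$ has $E_s(g)<E_t(g)$. Thus $L$ is strictly increasing.

Some $F$ in the neighborhood has $H_F^{-1}(1/4)>t$ exactly when $L(t)<1/4$. This proves (i).

Any solution in (ii) has $L(t)\le1/4$, and so $t\le t^*$. Theorem 5.1 supplies a solution at $t^*$. □

The same proof applies to the $p$-quantile of $|X-Y|$ for any $0<p<(1-\gamma)^2$, with $k<2(1-\gamma)^2/p$ at the normal model.

**Proposition 6.1** *Let $F_0=\Phi$ and fix $\gamma<1/2$. Then*

$$\lim_{c\to\infty}\frac{B^+_{\mathrm Q}(c,\gamma)}{q_0\sqrt{2\log c}}=\begin{cases}2/3,&0\le\gamma<1-\sqrt3/2,\\1,&1-\sqrt3/2\le\gamma<1-1/\sqrt2,\\2,&1-1/\sqrt2\le\gamma<1/2.\end{cases}$$

*In the first two ranges, if a central interval is deleted, then $\mathrm Q(F)\to0$ uniformly in the contamination $K$.*

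## 7. Proofs

**Proof of Proposition 2.1.** Every $g\in\mathcal G$ is square integrable, so $E_t(g)/(2t)\to\int g^2$ as $t\to0$. A common minimizer would therefore minimize $\int g^2$ on $\mathcal G$. By strict convexity it equals $\min(f,\tau)$ a.e. for some $\tau>0$.

On the interval $(x_1,x_2)=\{f>\tau\}$ we have $0<g<f$. By (2.1), $h$ is constant there, so $g(x+t)=g(x-t)$ on this interval. For $t>x_2-x_1$ the left side is strictly decreasing in $x$ and the right side is strictly increasing. This is a contradiction. □

**Proof of Lemma 3.1.** *Step 1: choice of the minimizer.* The minimizers form a weakly compact set. Choose one that maximizes $\int e^{-|x|}g(x)\,dx$, and put $Z=\{u=0\}$. For a perturbation $v$ with $\int v=0$,

$$E(g+v)-E(g)=2\int uv+E(v).\tag{7.1}$$

If $v$ is carried by the part of $Z$ in an interval of length 1, both terms vanish. By the choice of $g$, no mass can be moved toward the origin within such a set.

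The set $\{0<g<f\}$ lies in $Z$ up to a null set. If it had positive measure, such a move would be possible. Hence $g=f1_A$ for a measurable set $A$.

Call $x$ *full* if $u(x)<0$ or $x$ is a density point of $Z\cap A$. Call it *empty* if $u(x)>0$ or $x$ is a density point of $Z\setminus A$. Up to null sets, the full points are $A$ and the empty points are $A^c$. The choice of $g$ also gives, for integers $n\ge0$:

$$\text{in }(n,n+1),\text{ no empty zero of }u\text{ lies to the left of a full zero.}\tag{7.2}$$

*Step 2: small changes of mass.* By (3.2) there is $\theta<1$ such that $f(x+1)\le\theta f(x)$ on $[0,1]$ and $f(x-1)\le\theta f(x)$ on $[-1,0]$.

Let $0<x<y<1$, with $x$ full and $y$ empty. For either choice of sign and all small $\epsilon>0$, we construct a perturbation $v$ with

$$0\le g+v\le f,\qquad\int v=\pm\epsilon,\qquad2\int uv\le\theta\epsilon^2,\tag{7.3}$$

whose support shrinks to a point of $[x,y]$ as $\epsilon\to0$.

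Consider the minus sign. If $u(x)=0$, remove mass from $Z\cap A$ close to $x$. Otherwise let $z\le y$ be the first zero of $u$ after $x$, and remove an interval $(z',z)$ of $f$-mass $\epsilon$. On this interval (3.3) gives $-u(s)\le\theta\int_s^zf$, and integration yields (7.3).

For the plus sign, add mass in $Z\setminus A$ close to $y$ if $u(y)=0$. Otherwise add an interval starting at the last zero $z$ before $y$, and use $u(s)\le\theta\int_z^sf$.

By reflection, the same construction works in $(-1,0)$ between an empty point and a full point to its right.

*Step 3: finiteness near the origin.* Suppose there are arbitrarily long sequences $0<x_1<y_1<x_2<y_2<\dots<1$ with $x_i$ full and $y_i$ empty. By (7.2), $u(y_i)>u(x_{i+1})$ for all $i$, and $u(x_i)<u(y_i)$ for all but at most one $i$.

By (3.2) and (3.3), for almost every $s>0$ the inequality $u'(s)>0$ makes $s-1$ empty, and $u'(s)<0$ makes $s-1$ full. Among the intervals $[x_i,x_{i+1}]$ we can therefore choose six disjoint ones, $S_1<\dots<S_6$, such that Step 2 applies in each $S_j$ and in each $S_j-1$.

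Add mass $\epsilon$ in each of $S_1-1$, $S_2$ and $S_3$. Remove mass $\epsilon$ in each of $S_4-1$, $S_5-1$ and $S_6$. A point of $S_i-1$ and a point of $S_j$, $j\ne i$, are more than 1 apart exactly when $i<j$. The total perturbation thus has

$$E(v)=-2(1+1-1+1+1)\epsilon^2=-6\epsilon^2.$$

By (7.1) and (7.3), $E$ changes by at most $6(\theta-1)\epsilon^2<0$, a contradiction. Hence $A\cap(0,1)$ is a.e. a finite union of intervals. The same holds for $A\cap(-1,0)$.

*Step 4: finiteness on the line.* Suppose that $A\cap(n-1,n)$ is a.e. a finite union of intervals, where $n\ge1$. For almost every $s\in(n,n+1)$, we have $u'(s)<0$ if $s-1\in A$ and $u'(s)\ge0$ otherwise. So $(n,n+1)$ splits into finitely many intervals on which $u$ is monotone. By (2.1) and (7.2), $A\cap(n,n+1)$ is a.e. a finite union of intervals.

The negative half-line is treated in the same way. Since $u\to-\lambda$ at infinity and $m<1$, we may take $A$ of the form (3.1). The signs of $u$ follow from (2.1) and continuity.

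*Step 5: the endpoint rules.* If $a>0$ and $a-1\notin A$, then $u$ is nondecreasing around $a$. It is nonnegative on the left of $a$ and nonpositive on the right, so it vanishes around $a$. Mass could then be moved toward the origin across $a$, contrary to Step 1.

If $b\ge0$ and $A\supset(b-1,b-1+\epsilon)$, then $u'<0$ just to the right of $b$. This makes $u$ negative in a gap, which is impossible. The remaining two rules follow by reflection. □

**Proof of Lemma 3.2.** Regard $E$ as a function of the variables $\sigma_iF_0(z_i)$. It is continuously differentiable, with partial derivatives $2h(z_i)$, where

$$h(z_i)=F_0(z_i+1)-F_0(z_i-1)+\sum_j\sigma_j\big\{F_0(\min(z_j,z_i+1))-F_0(\min(z_j,z_i-1))\big\}.$$

Increase these variables by $\epsilon x_i$, with $\epsilon\ge0$. The mass stays equal to $m$, and $z_i$ has initial velocity $v_i=\sigma_ix_i/f(z_i)$. At $\epsilon=0$ we have $\sum x_ih(z_i)=\lambda\sum x_i=0$. If there are no ties, the displayed formula shows that the right derivative of $\sum x_ih(z_i)$ at 0 is $R(x)$.

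For a tie $z_j=z_i+1$, the two minima concerned contribute to this derivative the amount

$$\sigma_i\sigma_jf(z_i)f(z_j)\,(v_i-v_j)\min(v_i,v_j).$$

We have

$$(v_i-v_j)v_j\le(v_i-v_j)\min(v_i,v_j)\le(v_i-v_j)v_i.$$

An upper bound is therefore obtained by calculating as if $z_j>z_i+1$ when $\sigma_i=\sigma_j$, and as if $z_j<z_i+1$ otherwise. This is the convention on ties.

Hence $dE/d\epsilon\le2\epsilon R(x)+o(\epsilon)$, and minimality gives $R(x)\ge0$. □

**Proof of Lemma 4.1.** We use throughout that $\rho$ is strictly decreasing, that $d(b)\le\rho(b)$, and that $d(a)\le1/\rho(a-1)$.

(i) Let $I\to J$ enclose $C$, and suppose $b_C+1\notin A$. By (3.4), $b_C\ge0$ and $b_C-1\notin A$. Thus $d(b_C)=0$.

Since $b_C-1<b_I$ and $b_C+1>a_J$, we have $a_I>b_C-1$ and $b_J<b_C+1$. So $a_I$ and $b_J$ are finite and near $b_C$, but they are not near each other. Put $p=\rho(b_J)$, and give $a_I,b_J,b_C$ the weights $p,1,-1-p$. Then

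$$R\le\frac{p^2}{\rho(a_I-1)}+p-2p<0,$$

contrary to Lemma 3.2. Reflection gives $a_C-1\in A$.

(ii) Suppose that $I_2\to I_4$ encloses $I_3$ and that $I_1\to I_3\to I_5$. Then $I_1<\dots<I_5$. Put

$$(y_1,\dots,y_8)=(b_{I_1},a_{I_2},b_{I_2},a_{I_3},b_{I_3},a_{I_4},b_{I_4},a_{I_5}).$$

Two applications of (3.7) show that $y_i$ and $y_j$ are near exactly when $|i-j|\le3$. For $i=1,3,5$ choose $r_i\in[\rho(y_i),\rho(y_{i+3}-1)]$. Then

$$d(y_i)\le r_i,\qquad d(y_{i+3})\le1/r_i,\qquad r_1\ge r_3\ge r_5.\tag{7.4}$$

Put $\xi=r_1r_5/r_3$. Reflection replaces $(r_1,r_3,r_5)$ by $(1/r_5,1/r_3,1/r_1)$, and hence $\xi$ by $1/\xi$. We may therefore assume $\xi\ge1$. Give the eight endpoints the weights

$$x=(1,\ \xi-1,\ -\xi,\ -r_1,\ r_1,\ r_1r_5,\ 0,\ -r_1r_5).$$

Their totals on the five teeth are $(w_1,\dots,w_5)=(1,-1,0,r_1r_5,-r_1r_5)$, and

$$\sum\kappa_{ij}x_ix_j=\Big(\sum_{j=1}^5 w_j^2+2\sum_{j=1}^4 w_jw_{j+1}\Big)+2(x_1x_4+x_3x_6+x_5x_8).$$

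The first bracket is zero. For $i=1,3,5$ we have $x_{i+3}=-r_ix_i$, so

$$r_ix_i^2+x_{i+3}^2/r_i+2x_ix_{i+3}=0.$$

It follows from (7.4) that

$$R(x)\le d(y_2)(\xi-1)^2-\{r_3-d(y_3)\}\xi^2.\tag{7.5}$$

Put $\delta=1/\rho(y_2-1)$. Then $d(y_2)\le\delta\le1/r_1\le1/\xi$. The following three cases cover all possibilities.

*(a) $y_3-1\in A$.* By (3.5), $r_3-d(y_3)\ge1/\rho(y_3-1)\ge\delta$. Hence $R(x)\le\delta\{(\xi-1)^2-\xi^2\}<0$.

*(b) $y_2-1\in A$ and $y_3-1\notin A$.* Since $y_4-1\in A$, there are a right endpoint $b\in(y_2-1,y_3-1)$ and a left endpoint $a\in(y_3-1,y_4-1)$. They satisfy $d(b)\le1/\delta$ and $d(a)\le\delta$. They are near each other, and both are near $y_1$ and $y_2$. Only $a$ is near $y_3$, and neither is near a later $y_i$.

Give $a$ and $b$ the weights $w$ and $-w$. This adds at most $(\delta+1/\delta)w^2-2\xi w$ to $R$. With the best $w$,

$$R\le\delta\Big\{(\xi-1)^2-\frac{\xi^2}{1+\delta^2}\Big\}<0,$$

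because $(1-1/\xi)^2(1+\delta^2)\le(1-1/\xi)(1+1/\xi)<1$.

*(c) $y_2-1\notin A$.* Now $d(y_2)\le0$, so (7.5) and Lemma 3.2 give $R(x)=0$. The bounds on $d(y_1)$ and $d(y_4)$ in (7.4) must then be equalities. This forces $y_4=y_1+1$ for the true endpoints.

Moreover, $x$ minimizes $R$ on the hyperplane of weights with sum zero. Hence $\sum_j\kappa_{ij}x_j+d(z_i)x_i$ has the same value at all endpoints $z_i$ of $A$. At $y_7$ this value is $x_4+\dots+x_8=0$. At an endpoint in $(y_1-1,y_2-1)$ it would be $x_1=1$.

So that interval contains no endpoint, and $g=0$ on it because $y_2-1\notin A$. By (3.3), $u'(s)=g(s+1)\ge0$ on $(y_1,y_2)$. This derivative is positive just to the right of $y_1$, since $y_1+1=a_{I_3}$. That contradicts $u(y_1)=u(y_2)=0$.

Each case gives a contradiction, and (ii) follows.

(iii) Suppose such a link exists, and put $p=\rho(b_I)$. By (3.5),

$$d(a_I)+d(b_I)\le\frac1{\rho(a_I-1)}+p-\frac1{\rho(b_I-1)}<p,$$

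$$d(a_J)+d(b_J)\le\frac1{\rho(a_J-1)}-\rho(a_J)+\rho(b_J)<\frac1p.$$

Among $a_I,b_I,a_J,b_J$, exactly the consecutive pairs are near. The weights $-1,1,-p,p$ give $R<-2p+p+p=0$, contrary to Lemma 3.2. □

**Proof of Corollary 4.1.** Convolving a unimodal density with a normal density preserves unimodality (Ibragimov, 1956). The result is positive and analytic, so it satisfies (U). If $f$ is log-concave, the convolution is log-concave, and multiplying it by $e^{-x^2/n}$ and normalizing gives (LC). Hence there are densities $f_n\to f$ in $L^1$ to which Theorem 3.1 or Theorem 4.1 applies.

A density admissible for $f$ can be made admissible for $f_n$ by truncating it at $f_n$ and restoring the lost mass, and conversely. This changes it by at most $\|f-f_n\|_1$ in $L^1$. So the minima of $E_t$ converge.

Along a subsequence the extremal sets $A_n$ have a fixed number of gaps, whose endpoints converge in $[-\infty,\infty]$. Then $f_n1_{A_n}$ converges in $L^1$ to a minimizer of the required form. □

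**Proof of Lemma 5.1.** After rescaling to $t=1$, the normal density satisfies

$$\rho(x+1)=\eta\,\rho(x)$$

for a constant $\eta\in(0,1)$. Suppose there is an enclosed tooth. By the proof of Theorem 4.1, there are four consecutive teeth satisfying (4.3). Define $y_1,\dots,y_6$ as in (3.7), and put

$$\alpha=\rho(y_1+1),\qquad\beta=1/\rho(y_6-2).$$

Since $y_1\le y_6-1$, we have $\alpha\beta\ge\eta^2$. By (3.5) and (4.3),

$$\begin{aligned}&d(y_1)\le\alpha/\eta,&\quad&d(y_4)\le\eta/\alpha-\alpha,&\quad&d(y_5)\le\alpha,\\&d(y_6)\le\beta/\eta,&&d(y_3)\le\eta/\beta-\beta,&&d(y_2)\le\beta.\end{aligned}\tag{7.6}$$

*Step 1: the contribution of the outer teeth.* Put

$$\tau_1=(\eta\beta+\alpha/\eta^3)^{-1},\qquad\tau_2=(\eta\alpha+\beta/\eta^3)^{-1}.$$

We show that, in applying Lemma 3.2 to the six endpoints, the bound on $d(y_6)$ may be lowered by $\tau_2$.

If $y_6+1\in A$, this follows from (3.5), since $\rho(y_6)=\eta^2/\beta\ge\tau_2$.

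Otherwise $b=b_{I_4}$ lies in $(y_5+1,y_6+1)$. By (4.2) the next left endpoint $a$ lies in $(y_6+1,b+1)$. Hence

$$d(b)\le\rho(y_1+2)=\eta\alpha,\qquad d(a)\le1/\rho(y_6+1)=\beta/\eta^3.$$

The points $a$ and $b$ are near each other. Of the six endpoints, $b$ is near only $y_6$ and $a$ is near none. Give $b$ and $a$ the weights $w$ and $-w$. This adds at most $w^2/\tau_2+2wx_6$ to $R$, and the choice $w=-\tau_2x_6$ makes this amount $-\tau_2x_6^2$.

By reflection, the bound on $d(y_1)$ may be lowered by $\tau_1$. The extra endpoints on the two sides are not near each other, so both improvements can be used together.

*Step 2: two inequalities.* For weights with sum zero on the six endpoints,

$$\sum\kappa_{ij}x_ix_j=-2(x_1x_5+x_1x_6+x_2x_6).$$

Put $p_1=1-\alpha^2/\eta$ and $p_2=1-\beta^2/\eta$. Given $x_1$ and $v_1$, choose $x_5=p_1v_1+\alpha x_1/\eta$ and $x_4=v_1-x_5$. Then

$$\frac\alpha\eta x_1^2+\Big(\frac\eta\alpha-\alpha\Big)x_4^2+\alpha x_5^2-2x_1x_5=p_1v_1(\alpha v_1-2x_1).$$

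Choose $x_2$ and $x_3$ symmetrically from $x_6$ and $v_2$. By Lemma 3.2, (7.6) and Step 1,

$$p_1v_1(\alpha v_1-2x_1)+p_2v_2(\beta v_2-2x_6)-2x_1x_6-\tau_1x_1^2-\tau_2x_6^2\ge0\tag{7.7}$$

whenever $x_1+x_6+v_1+v_2=0$.

Let

$$s=\frac{\alpha+\beta}2,\qquad p=\frac{p_1+p_2}2,\qquad\tau=\frac{\tau_1+\tau_2}2,\qquad\nu=\frac\eta s.$$

Since $(p_1-p_2)(\alpha-\beta)\le0$, we have $p_1\alpha+p_2\beta\le2ps$. Apply (7.7) with $(x_1,x_6,v_1,v_2)$ equal to $(1,1,-1,-1)$ and to $(s,-s,1,-1)$. The results are

$$p(s+2)\ge1+\tau,\qquad p\le(1-\tau)s.\tag{7.8}$$

In particular $p>0$ and $\tau<1$.

*Step 3: the contradiction.* From $\alpha\beta\ge\eta^2$ we get $\nu\le1$. Convexity of the square gives $p\le1-s/\nu$. The inequality between arithmetic and harmonic means gives $\tau\ge\{s(\eta+\eta^{-3})\}^{-1}$. Together with (7.8), these yield

$$(s+1)^2\ge\frac2{1-\tau},\qquad\nu\ge\frac{s(s+2)}{s+1-\tau},\qquad\eta=\nu s,\qquad\tau\ge\frac{\nu\eta^2}{1+\eta^4}.\tag{7.9}$$

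Each right side is increasing in each of its variables, because $\tau<1$ and $\eta<1$. Start from $\tau\ge0$ and apply the four relations in turn. This gives the following lower bounds, all rounded down.

| assumed $\tau\ge$ | $s\ge$ | $\nu\ge$ | $\eta\ge$ | new $\tau\ge$ |
|---|---|---|---|---|
| 0 | 0.410 | 0.700 | 0.287 | 0.057 |
| 0.057 | 0.456 | 0.800 | 0.364 | 0.104 |
| 0.104 | 0.494 | 0.886 | 0.437 | 0.163 |
| 0.163 | 0.545 | 1.003 | | |

The last row contradicts $\nu\le1$. □

**Proof of Proposition 6.1.** Put $\ell=\sqrt{2\log c}$, and let $j\in\{1,2,3\}$ satisfy $j<4(1-\gamma)^2\le j+1$. We must show that $t^*/\ell\to2/j$. Fix $\epsilon\in(0,1)$.

Let $t=2(1+\epsilon)\ell/j$. Uniformly in $g\in\mathcal G$, the density $cg$ has mass $1-\gamma-o(1)$ on $[-(1+\epsilon)\ell,(1+\epsilon)\ell]$. This interval is a union of $j$ intervals of length $t$. By the Cauchy–Schwarz inequality,

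$$L(t)\ge(1-\gamma)^2/j-o(1).$$

For large $c$ this exceeds $1/4$, so $t^*<t$.

Now let $t=2(1-\epsilon)\ell/j$. Take unit intervals centered at $j+1$ equally spaced points from $-(1-\epsilon/2)\ell$ to $(1-\epsilon/2)\ell$. For large $c$ they are more than $t$ apart, and $c\varphi\ge1$ on them. Let $cg$ equal $(1-\gamma)/(j+1)$ on these intervals and zero elsewhere. Then $g\in\mathcal G$ and

$$L(t)\le(1-\gamma)^2/(j+1)\le1/4,$$

so $t^*\ge t$. The limit follows.

Finally, delete a central interval $(-b,b)$, where $2\Phi(-b)=m$. Then $b\to\infty$, and the overshoot of a normal variable conditioned to exceed $b$ tends to zero in probability. Each tail of $cg$ has mass $(1-\gamma)/2$. Hence, for every fixed $t>0$,

$$H_F(t)\ge(1-\gamma)^2/2-o(1)$$

uniformly in $K$. The limit exceeds $1/4$ when $\gamma<1-1/\sqrt2$, and so $\mathrm Q(F)\to0$. □
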